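# Schwarz method for variational inequalities with gradient constraints: a sharp condition on the load

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiplicative Schwarz method, with exact subdomain solves and without discretization, for the minimization of $\frac1s\int|\nabla v|^s-\int fv$ over scalar functions with $|\nabla v|\le1$. Here $1<s<\infty$, and $f$ is continuous on a domain $G\subset\mathbf R^d$, $d\ge2$. We prove that the method converges to the solution for all domains compactly contained in $G$, all 1-Lipschitz boundary data, all decompositions and all admissible initial guesses if and only if $f$ is locally Lipschitz and $(d-1)|\nabla f|\le f^2$. In particular, it converges for the elastoplastic torsion problem. The same condition characterizes the loads for which the problem always reduces to a two-obstacle problem. Under this condition and for $s=2$, the error in the maximum norm is halved every $\lceil 6D^2/\delta^2\rceil$ iterations, where $D$ is the diameter of the domain and $\delta$ is the overlap. For $s\neq2$ we obtain sublinear estimates. An explicit example shows that the factor $d-1$ cannot be lowered, even for positive loads and zero boundary values on a ball.

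**Keywords:** domain decomposition, Schwarz method, gradient constraints, elastoplastic torsion, $s$-Laplacian, two-obstacle problem

**AMS subject classification:** 65N55, 65K15, 35J87, 49J40

## 1 Introduction

The convergence of the Schwarz method is usually proved either by an energy argument or by the maximum principle, as in the two papers of Lions [12], [13]. Both approaches extend to obstacle problems; see Badea [1], Badea, Tai and Wang [3], Tai [17], and Zeng and Zhou [19]. Park [14] gives a general framework for additive methods in convex optimization, based on a stable decomposition.

Our starting point is the paper of Badea [2], which treats non quadratic functionals such as the energy of the $s$-Laplacian. Convergence is proved there whenever differences of admissible functions can be split into admissible local corrections (Assumption 2.1 in [2]). This is verified for convex sets which contain $\theta v+(1-\theta)w$ together with $v$ and $w$, for every smooth $\theta$ with values in $[0,1]$. The model is the constraint $|v|\le b$ on the values of the function.

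We ask what happens to the same algorithm, for the same functional, when the constraint is $|\nabla v|\le 1$. This is the constraint of elastoplastic torsion. The term $(v-w)\nabla\theta$ now destroys the splitting. Moreover, a function of slope one may be the only admissible extension of its values on the boundary of a subdomain, so that the local solver cannot change it. It is classical that relaxation can stall on convex sets which are not products [10], and domain decomposition can fail for the total variation [11]. We do not know of an earlier convergence criterion for the Schwarz method with gradient constraints.

The answer depends on the load $f$ and not on $s$. For a continuous load in dimension $d\ge2$, the method converges for all domains, boundary data, decompositions and initial guesses exactly when $f$ is locally Lipschitz and

$$(d-1)\,|\nabla f|\le f^2 . \tag{1.1}$$

To see where this condition comes from, let $w$ be smooth with $|\nabla w|=1$. Along its lines of steepest ascent, $\Lambda=-\Delta w$ satisfies $\Lambda'\ge\Lambda^2/(d-1)$, with equality for cones. Under (1.1), the inequality $\Lambda> f$, which means that the energy favors lowering $w$, therefore propagates to the upper end of the line. There a local solver is free to lower $w$. If (1.1) fails, the upper end can hold the whole line in a wrong position.

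The proof passes through a second result. Brezis and Sibony [5] showed that the torsion problem, whose load is constant, is equivalent to an obstacle problem. Extensions to other integrands and to variable gradient bounds are given by Treu and Vornicescu [18] and Santos [15]. We show that (1.1) is necessary and sufficient for this equivalence to hold for all domains and boundary data.

Inequality (1.1) itself is not new: it appears in the work of Serrin [16] on graphs of prescribed mean curvature. The use of barriers for the Schwarz method goes back to [13], and the regularization of supersolutions by infimal convolution is standard in the theory of viscosity solutions [7]. Our main observation is that, under (1.1), infimal convolution with a cone of slope smaller than one yields a barrier which is close to the solution and satisfies the constraint strictly.

Section 2 introduces the algorithm and a comparison principle. In Section 3 we construct the barriers and obtain the reduction to a two-obstacle problem. Section 4 contains the convergence theorem and the error estimates. The necessity of (1.1) is proved in Section 5, with a domain and boundary data chosen in terms of $f$. Section 6 gives an explicit example with zero boundary values. Finite element versions of the algorithm are not considered.

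## 2 The algorithm and a comparison principle

Let $d\ge2$, $1<s<\infty$, let $G\subset\mathbf R^d$ be open and connected, and let $f\in C(G)$. Let $\Omega$ be a bounded domain of diameter $D$ with $\bar\Omega\subset G$, and let $g$ be 1-Lipschitz on $\bar\Omega$. Lipschitz constants always refer to the Euclidean distance. We put

$$K=\{v:\bar\Omega\to\mathbf R\ :\ v \text{ is 1-Lipschitz},\ v=g \text{ on }\partial\Omega\},\qquad F(v)=\frac1s\int_\Omega|\nabla v|^s-\int_\Omega fv .$$

Splitting a segment at its first and last points on $\partial\Omega$, we see that $K$ consists of the functions in $C(\bar\Omega)\cap W^{1,\infty}(\Omega)$ which equal $g$ on $\partial\Omega$ and satisfy $|\nabla v|\le1$ a.e. The problem

$$u\in K:\quad F(u)\le F(v)\quad\text{for all } v\in K \tag{2.1}$$

has a unique solution. The torsion problem corresponds to $s=2$, $g=0$ and constant $f$.

A *decomposition* is a finite cover $\Omega=\bigcup_{i=1}^m\Omega_i$ by open subsets. It has *overlap* $\delta>0$ if for every $x\in\Omega$ there is an $i$ with $B(x,\delta)\cap\Omega\subset\Omega_i$. For $v\in K$, let $S_iv$ be the unique minimizer of $F$ among the functions of $K$ which equal $v$ on $\Omega\setminus\Omega_i$. We write $S=S_m\cdots S_1$.

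**Algorithm 2.1.** *Choose $u^0\in K$, and for $n\geq0$ and $i=1,\dots,m$ set $u^{n+\frac im}=S_iu^{n+\frac{i-1}m}$.*

For $g=0$ and Lipschitz domains, this is the algorithm of [2] with the subspaces $W_0^{1,s}(\Omega_i)$.

The largest and the smallest elements of $K$ are

$$\overline g(x)=\min_{y\in\partial\Omega}\big(g(y)+|x-y|\big),\qquad \underline g(x)=\max_{y\in\partial\Omega}\big(g(y)-|x-y|\big). \tag{2.2}$$

For $v,z\in K$ we have

$$|v(x)-z(x)|\le2\operatorname{dist}(x,\partial\Omega)\le D. \tag{2.3}$$

Also, $\min(v,z)$ and $\max(v,z)$ belong to $K$, and

$$F(\min(v,z))+F(\max(v,z))=F(v)+F(z). \tag{2.4}$$

We write $A(\xi)=|\xi|^{s-2}\xi$, $\Delta_sv=\operatorname{div}A(\nabla v)$, $p=\max(s,2)$ and $q=\min(s,2)$. It is well known (see [4]) that $|A(a)-A(b)|\,|a-b|$ and $(A(a)-A(b))\cdot(a-b)$ are both comparable to $(|a|+|b|)^{s-2}|a-b|^2$. Hence, for $|a|,|b|\le1$ and with constants depending only on $s$,

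$$(A(a)-A(b))\cdot(a-b)\ge c|a-b|^p,\qquad |A(a)-A(b)|\le C|a-b|^{q-1}, \tag{2.5}$$

$$(A(a)-A(b))\cdot(a-b)\ge c\,|A(a)-A(b)|\,|a-b|. \tag{2.6}$$

For an open set $O\subset\Omega$ and $v\in C(O)\cap W^{1,s}(O)$, the inequality $-\Delta_sv\ge f$ in $O$ means that $\int A(\nabla v)\cdot\nabla\zeta\ge\int f\zeta$ for all nonnegative $\zeta\in W_0^{1,s}(O)$. This is a local property. We recall that a function in $C(\bar O)\cap W^{1,s}(O)$ which vanishes on $\partial O$ belongs to $W_0^{1,s}(O)$. We need two standard facts about such supersolutions.

**Lemma 2.1.** *Let $-\Delta_sv\ge f$ in $O$.*

*(i) If $\phi$ is of class $C^2$, $v-\phi$ has a local minimum at $y\in O$, and $\nabla\phi(y)\ne0$, then $-\Delta_s\phi(y)\ge f(y)$.*

*(ii) If $w\in C(O)\cap W^{1,s}(O)$, $w\le v$, and $-\Delta_sw\ge f$ in $O\cap\{w<v\}$, then $-\Delta_sw\ge f$ in $O$.*

*Proof.* (i) We may assume $\phi(y)=v(y)$. If the conclusion fails, then for small $r$ the function $\tilde\phi=\phi+r^4-|x-y|^4$ satisfies $-\Delta_s\tilde\phi<f$ in $B(y,r)$. The function $\zeta=(\tilde\phi-v)_+$ vanishes on $\partial B(y,r)$ but not at $y$. Thus $\int_{B(y,r)}(A(\nabla\tilde\phi)-A(\nabla v))\cdot\nabla\zeta<0$, contrary to the monotonicity of $A$.

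(ii) Let $0\le\zeta\in C_c^\infty(O)$ and $\theta=\min(1,(v-w)/t)$, $t>0$. We test the inequality for $w$ with $\theta\zeta$ and the one for $v$ with $(1-\theta)\zeta$, and add the results. Since $(A(\nabla w)-A(\nabla v))\cdot\nabla\theta\le0$, we get

$$\int\big(\theta A(\nabla w)+(1-\theta)A(\nabla v)\big)\cdot\nabla\zeta\ge\int f\zeta .$$

Now let $t\to0$, and use that $\nabla v=\nabla w$ a.e. on $\{v=w\}$. □

We call $U$ a *barrier with margin* $\gamma\ge0$ if $U$ is 1-Lipschitz on $\bar\Omega$, $U\ge g$ on $\partial\Omega$, and

$$-\Delta_sU\ge f+\gamma\quad\text{in }\{U<\overline g\}.$$

A *barrier* is a barrier with margin $0$. Adding a nonnegative constant to $U$ preserves these properties.

**Lemma 2.2.** *Let $U$ be a barrier, $z=\min(U,\overline g)$ and $v\in K$.*

*(i) If $v\le U$ on $\Omega\setminus\Omega_i$, then $S_iv\le U$.*

*(ii) If $v\le U$, then $Sv\le S_iz$ for every $i=1,\dots,m$.*

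*Proof.* Call $y\in K$ a superminimizer if $F(y)\le F(w)$ for all $w\in K$ with $w\ge y$.

The function $z$ is a superminimizer. Indeed, if $w\in K$ and $w\ge z$, then $w-z$ vanishes outside $\{U<\overline g\}$, and $z=U$ on this set. Hence $F(w)-F(z)\ge\langle F'(z),w-z\rangle\ge0$.

Next, for any superminimizer $y$ and any $v\in K$,

$$v\le y \text{ on }\Omega\setminus\Omega_i\quad\Longrightarrow\quad S_iv\le y. \tag{2.7}$$

Indeed, $\min(S_iv,y)$ equals $v$ on $\Omega\setminus\Omega_i$, and by (2.4) its energy is at most $F(S_iv)$. It therefore coincides with $S_iv$. Taking $y=z$ proves (i), and also gives $S_iz\le z$.

The function $S_iz$ is again a superminimizer. For if $w\in K$ and $w\ge S_iz$, then $\min(w,z)=z$ on $\Omega\setminus\Omega_i$, and (2.4) gives $F(w)\ge F(\min(w,z))\ge F(S_iz)$.

Finally, let $v\le U$. By (2.7), $S_{i-1}\cdots S_1v\le z$. Since $z=S_iz$ on $\Omega\setminus\Omega_i$, we can apply (2.7) with $y=S_iz$ at the steps $i,\dots,m$. This proves (ii). □

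## 3 Reduction to a two-obstacle problem

Let $\hat u$ be the solution of the two-obstacle problem

$$\hat u\in\hat K=\{v\in W^{1,s}(\Omega):\underline g\le v\le\overline g\}:\quad F(\hat u)\le F(v)\quad\text{for all } v\in\hat K. \tag{3.1}$$

We first check that $\hat u$ is continuous. Let $\varphi\in W^{1,s}(\Omega)$ have compact support $\Sigma$. Comparing $\hat u$ with $\max(\underline g,\min(\hat u+\varphi,\overline g))$, we get

$$\int_\Sigma(1+|\nabla\hat u|^s)\le C\int_\Sigma(1+|\nabla(\hat u+\varphi)|^s),$$

with $C$ independent of $\varphi$. Functions with this property, called quasi-minima, are locally Hölder continuous by a theorem of Giaquinta and Giusti [9]. Since the obstacles agree on $\partial\Omega$, we have $\hat u\in C(\bar\Omega)$. Upward variations then give

$$-\Delta_s\hat u\ge f\quad\text{in }\{\hat u<\overline g\}. \tag{3.2}$$

So far we have used only the continuity of $f$. In the rest of this section and in Section 4 we make the following assumption.

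**Assumption 3.1.** *The function $f$ is locally Lipschitz in $G$, and $(d-1)|\nabla f|\le f^2$ a.e. in $G$.*

Where $f\neq0$, this says that $|\nabla(1/f)|\le1/(d-1)$. Therefore $1/f$ cannot become infinite along a segment. Since $G$ is connected, either $f\equiv0$, or $f$ has no zeros and

$$\Big|\frac1{f(x)}-\frac1{f(y)}\Big|\le\frac{|x-y|}{d-1}\quad\text{whenever }[x,y]\subset G. \tag{3.3}$$

The next lemma is the main step of the paper.

**Lemma 3.1.** *Let Assumption 3.1 hold, let $0<\mu\le1$, and put*

$$w(x)=\min_{y\in\bar\Omega}\big(\hat u(y)+\mu|x-y|\big). \tag{3.4}$$

*Then $-\Delta_sw\ge f$ in $O=\{x\in\Omega: w(x)+(1-\mu)D<\overline g(x)\}$.*

*Proof.* The function $w$ is $\mu$-Lipschitz, and $w\le\hat u$.

*Step 1.* Let $x\in O$, and let $y$ be a minimizer in (3.4). Then

$$\hat u(y)+|x-y|<\overline g(x). \tag{3.5}$$

Since $\overline g$ is 1-Lipschitz, it follows that $\hat u(y)<\overline g(y)$. Also, $[x,y]\subset\Omega$. Otherwise this segment would contain a point $y'\in\partial\Omega$, and then

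$$\hat u(y)+|x-y|\ge\underline g(y)+|y-y'|+|y'-x|\ge g(y')+|y'-x|\ge\overline g(x),$$

contrary to (3.5).

*Step 2.* We prove the inequality in $O'=O\cap\{w<\hat u\}$. When $x$ ranges over a compact subset of $O'$, the minimizers $y$ stay at a positive distance from $x$. Hence $w$ is locally a minimum of functions with uniformly bounded Hessians, and so it is locally semiconcave in $O'$. Such a function has a second order Taylor expansion at almost every point, and the singular part of its distributional Laplacian is nonpositive (see [6], [8]).

At a point of differentiability we have $\nabla w(x)=\mu e$, where $t=|x-y|$ and $e=(x-y)/t$. Thus $\Delta_sw=\mu^{s-2}\Delta w$ in $O'$. It is therefore enough to show that

$$\Lambda:=-\mu^{s-2}\operatorname{tr}H\ge f(x)$$

at each point $x\in O'$ where $w$ has a second order expansion with Hessian $H$.

For $0\le\tau\le t$, (3.4) gives $w(x-\tau e)\le w(x)-\mu\tau$, and the Lipschitz bound gives equality. Hence $e\cdot He=0$. Fix $\rho>0$. For small $\xi\in\mathbf R^d$, we get from (3.4)

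$$\hat u(y+\xi)\ge w(x+\rho\xi)-\mu|te+(\rho-1)\xi|=\hat u(y)+\mu e\cdot\xi+\tfrac12\,\xi\cdot Q\xi+o(|\xi|^2),$$

where

$$Q=\rho^2H-\frac{\mu(1-\rho)^2}{t}(I-e\otimes e),\qquad e\cdot Qe=0 .$$

By Step 1 and (3.2), we may apply Lemma 2.1(i) to $\hat u$ at $y$. We use the quadratic polynomial with gradient $\mu e$ and Hessian $Q-\eta I$, and let $\eta\downarrow0$. This yields $-\mu^{s-2}\operatorname{tr}Q\ge f(y)$. As $\mu^{s-1}\le1$, we obtain

$$\rho^2\Lambda\ge f(y)-\frac{(d-1)(1-\rho)^2}{t}\quad\text{for all }\rho>0. \tag{3.6}$$

If $f(y)\ge f(x)$, we take $\rho=1$. Otherwise $f(x)$ and $f(y)$ are nonzero and have the same sign, and by (3.3) the number $r=1/f(y)-1/f(x)$ satisfies $0<r\le t/(d-1)$. We then take $\rho=f(y)/f(x)$, so that $1-\rho=f(y)r$. From (3.6),

$$\rho^2\Lambda\ge f(y)-f(y)^2r=\frac{f(y)^2}{f(x)}=\rho^2f(x).$$

In both cases $\Lambda\ge f(x)$.

*Step 3.* By Step 2, (3.2) and Lemma 2.1(ii), we have $-\Delta_sw\ge f$ in $O\cap\{\hat u<\overline g\}$. This set and $O'$ cover $O$, because $w<\overline g$ in $O$. □

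**Theorem 3.1.** *Under Assumption 3.1, the solutions of (2.1) and (3.1) coincide.*

*Proof.* Take $\mu=1$ in (3.4). Since $\underline g$ is a 1-Lipschitz minorant of $\hat u$, we have $\underline g\le w\le\hat u\le\overline g$, and so $w\in K$. The nonnegative function $\hat u-w$ vanishes outside $O=\{w<\overline g\}$. By convexity and Lemma 3.1,

$$F(\hat u)\ge F(w)+\langle F'(w),\hat u-w\rangle\ge F(w).$$

Hence $\hat u=w\in K$. Since $K\subset\hat K$, we get $\hat u=u$. □

In particular, $u$ is a barrier. Taking $\mu<1$, we obtain barriers which leave room for local corrections.

**Proposition 3.1.** *Let Assumption 3.1 hold.*

*(i) For $0<\varepsilon<1$ there is a $(1-\varepsilon)$-Lipschitz barrier $U_\varepsilon$ with $u\le U_\varepsilon\le u+\varepsilon D$.*

*(ii) For $0<\varepsilon\le1/4$ there is a $(1-\varepsilon)$-Lipschitz barrier $U$ with margin $\gamma$ such that $u+\varepsilon\le U\le u+C_1\varepsilon$. Here $\gamma=c\varepsilon$ if $f\not\equiv0$, and $\gamma=\varepsilon^{p-1}$ if $f\equiv0$. The positive constants $c$ and $C_1$ depend only on $d,s,\Omega,f,g$.*

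*Proof.* (i) Take $\mu=1-\varepsilon$ in (3.4). Since $\hat u=u$ is 1-Lipschitz, we have $u-\varepsilon D\le w\le u$. By Lemma 3.1, $U_\varepsilon=w+\varepsilon D$ is a barrier.

(ii) Let $f\not\equiv0$. Then $f$ has constant sign and $\min_{\bar\Omega}|f|>0$. We put $\lambda=1+\varepsilon\operatorname{sign}f$ and

$$U=\lambda U_{2\varepsilon}+(\|u\|_\infty+D+1)\varepsilon .$$

Then $U_{2\varepsilon}+\varepsilon\le U\le u+C_1\varepsilon$, and the Lipschitz constant of $U$ is at most $(1+\varepsilon)(1-2\varepsilon)\le1-\varepsilon$. In $\{U<\overline g\}$ we have $-\Delta_sU\ge\lambda^{s-1}f\ge f+c\varepsilon$.

Let now $f\equiv0$, and let $u_\gamma$ solve (2.1) with the constant load $\gamma=\varepsilon^{p-1}$. We claim that

$$u\le u_\gamma\le u+C\varepsilon. \tag{3.7}$$

The first inequality follows by testing the variational inequalities for $u$ and $u_\gamma$ with $\min(u,u_\gamma)$ and $\max(u,u_\gamma)$, respectively.

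For the second, let $\zeta_t=(u_\gamma-u-t)_+$ and $I(t)=\int\zeta_t$ for $t\ge0$, so that $-I'(t)=|\{\zeta_t>0\}|$ a.e. Both $u+\zeta_t$ and $u_\gamma-\zeta_t$ belong to $K$. The two variational inequalities and (2.5) give $\int|\nabla\zeta_t|^p\le C\gamma I(t)$. The Sobolev and Hölder inequalities then yield $I\le C(-I')^{\frac1d+1-\frac1p}(\gamma I)^{\frac1p}$, that is,

$$I\le C\varepsilon(-I')^{1+\beta},\qquad\beta=\frac p{d(p-1)} .$$

In particular $I(0)\le C\varepsilon|\Omega|^{1+\beta}$. Integrating the differential inequality, we find that $I(t)=0$ for $t\ge C\varepsilon$. This proves (3.7).

It remains to apply (i) to the load $\gamma$, which satisfies Assumption 3.1, and to add $\varepsilon$ to the resulting barrier. □

## 4 Convergence and error estimate

Assumption 3.1 and Algorithm 2.1 are invariant under the change $(f,g,v)\to(-f,-g,-v)$. It is therefore enough to estimate $u^n-u$ from above. Applying Lemma 2.2(i) to the barriers $u+M$, $M\ge0$, we see that $\|u^{n+\frac im}-u\|_\infty$ never increases from one step to the next.

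We begin with the quadratic case. Here the rate is independent of the load, the boundary data, the dimension and the number of subdomains.

**Theorem 4.1.** *Let $s=2$, let Assumption 3.1 hold, and let the decomposition have overlap $\delta$. Then, for every $u^0\in K$,*

$$\|u^n-u\|_\infty\le2^{-\lfloor n/N\rfloor}\|u^0-u\|_\infty,\qquad N=\lceil6D^2/\delta^2\rceil . \tag{4.1}$$

*Proof.* Let $E=\|u^0-u\|_\infty>0$. It suffices to prove that $u^N\le u+E/2$. We fix $x_*\in\Omega$ and put

$$\varepsilon=\frac E{3D},\qquad\eta=\frac{\varepsilon\delta^2}{2D},\qquad\psi(x)=\frac\varepsilon{2D}\big(D^2-|x-x_*|^2\big).$$

By (2.3), $\varepsilon\le1/3$. On $\bar\Omega$, the function $\psi$ is nonnegative, superharmonic and $\varepsilon$-Lipschitz. Hence $W_M=U_\varepsilon+\psi+M$ is a barrier for every $M\ge0$. We claim that

$$v\in K,\quad v\le W_M,\quad M\ge\eta\quad\Longrightarrow\quad Sv\le W_{M-\eta}. \tag{4.2}$$

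Let $x_0\in\Omega$, and choose $i$ with $B(x_0,\delta)\cap\Omega\subset\Omega_i$. The function

$$a(x)=\psi(x)+M+\frac\varepsilon{2D}\big(|x-x_0|^2-\delta^2\big)$$

is affine, has slope at most $\varepsilon$, and is nonnegative on $\bar\Omega$. So $U_\varepsilon+a$ is a barrier, and it is at least $W_M$ on $\Omega\setminus\Omega_i$. With $z=\min(W_M,\overline g)$, the two parts of Lemma 2.2 give

$$Sv(x_0)\le S_iz(x_0)\le U_\varepsilon(x_0)+a(x_0)=W_{M-\eta}(x_0).$$

This proves (4.2). Since $N\eta\ge E$, we have $u^0\le W_{N\eta}$. Consequently $u^N\le W_0\le u+\frac32\varepsilon D=u+E/2$. □

For $s\ne2$ we cannot add supersolutions. We use the margin of the barrier instead.

**Lemma 4.1.** *There is a constant $c_0=c_0(d,s)>0$ with the following property. Let $0<\varepsilon<1$, and let $U$ be a $(1-\varepsilon)$-Lipschitz barrier with margin $\gamma>0$. Let $x_0\in\Omega$ satisfy $B(x_0,\delta)\cap\Omega\subset\Omega_i$ for some $i$, and let*

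$$0<\eta\le\varepsilon\delta/2,\qquad\eta^{q-1}\log(\delta/\eta)\le c_0\gamma\delta^q. \tag{4.3}$$

*If $v\in K$ and $v\le U+M$ with $M\ge2\eta$, then $Sv(x_0)\le U(x_0)+M-\eta$.*

*Proof.* Put $y=S_i\min(U+M,\overline g)$. By Lemma 2.2, $Sv\le y\le U+M$. Let

$$\chi(x)=(1-|x-x_0|/\delta)_+,\qquad\tilde U=U+M-2\eta\chi,\qquad\zeta_t=(y-\tilde U-t)_+,\quad t\ge0 .$$

The function $\tilde U$ is 1-Lipschitz, and $\tilde U\ge U$. We have $0\le\zeta_t\le2\eta\chi$, and $\zeta_t$ vanishes outside $\{U<\overline g\}$. Therefore $y-\zeta_t=\min(y,\tilde U+t)$ is admissible in the local problem which defines $y$, and $\zeta_t$ is a test function for $U$. Subtracting the two inequalities, we get

$$\gamma\int\zeta_t\le\int_{\{\zeta_t>0\}}\big(A(\nabla U)-A(\nabla y)\big)\cdot\big(2\eta\nabla\chi-(\nabla U-\nabla y)\big).$$

By (2.6), the integrand on the right can be positive only where $|\nabla U-\nabla y|\le C\eta/\delta$. There it is at most $C(\eta/\delta)^q$, by (2.5). Thus $I(t)=\int\zeta_t$ satisfies $\gamma I\le-C(\eta/\delta)^qI'$ a.e. Since $I(0)\le C\eta\delta^d$, it follows that

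$$I(\eta/2)\le C\eta\delta^d\exp\big(-c\gamma\delta^q\eta^{1-q}\big).$$

Suppose that $y(x_0)>U(x_0)+M-\eta$, that is, $\zeta_0(x_0)>\eta$. The function $\zeta_0$, extended by zero, is 2-Lipschitz on $\mathbf R^d$, and so $I(\eta/2)\ge c\eta^{d+1}$. As $\delta/\eta\ge2$, the two bounds give $\gamma\delta^q\eta^{1-q}\le C\log(\delta/\eta)$. This contradicts (4.3) if $c_0$ is small. □

**Theorem 4.2.** *Let $1<s<\infty$ and let Assumption 3.1 hold. For every decomposition, every $u^0\in K$ and every $i$, we have $u^{n+\frac im}\to u$ uniformly and strongly in $W^{1,s}(\Omega)$. If the decomposition has overlap $\delta$, then for $n\ge2$:*

*(i) if $s\ne2$,*

$$\|u^n-u\|_\infty\le C\Big(\frac{\log n}{n^{q-1}}\Big)^{\frac1{p-q}}; \tag{4.4}$$

*(ii) if $s>2$ and $f\not\equiv0$,*

$$\|u^n-u\|_\infty\le Ce^{-c\sqrt n}. \tag{4.5}$$

*The positive constants $c$ and $C$ depend only on $d,s,\Omega,f,g,\delta$.*

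*Proof.* *Step 1: uniform convergence.* Let $0<\varepsilon\le1/4$, and take $U$ and $\gamma$ from Proposition 3.1(ii). By compactness, there is $\delta\in(0,D]$ such that every $x_0\in\Omega$ with $\operatorname{dist}(x_0,\partial\Omega)\ge\varepsilon/2$ satisfies $B(x_0,\delta)\cap\Omega\subset\Omega_i$ for some $i$. At the other points, (2.3) shows that every $v\in K$ satisfies $v\le u+\varepsilon\le U$.

Choose $\eta$ satisfying (4.3). By Lemma 4.1, each iteration lowers the constant $M$ in the bound $u^n\le U+M$ by $\eta$, as long as $M\ge2\eta$. With $C_2=C_1+2D$, we obtain for every $E>0$

$$u^n\le u+E\quad\Longrightarrow\quad u^{n+j}\le u+C_2\varepsilon\quad\text{for all integers } j\ge E/\eta. \tag{4.6}$$

Since $\varepsilon$ is arbitrary, the iterates converge uniformly to $u$.

*Step 2: error estimates.* Now $\delta$ is fixed, and we may assume $\delta\le D$. For $k=0,1,\dots$, we apply (4.6) with $E=2^{-k}D$ and $\varepsilon=E/(2C_2)\le1/4$. In all cases $\gamma\ge c\varepsilon^{p-1}$, so that (4.3) holds for

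$$\eta=c'\Big(\frac{\varepsilon^{p-1}}{\log(1/\varepsilon)}\Big)^{\frac1{q-1}}$$

with a small constant $c'$. The error bound therefore passes from $2^{-k}D$ to $2^{-k-1}D$ in at most

$$C\,2^{k\frac{p-q}{q-1}}(k+1)^{\frac1{q-1}}$$

iterations. For $p>q$, a partial sum of these numbers is bounded by a constant times its last term. This gives (4.4).

In case (ii) we have $q=2$ and $\gamma=c\varepsilon$, and we may take $\eta=c'\varepsilon/\log(1/\varepsilon)$. The same reduction then takes at most $C(k+1)$ iterations, which gives (4.5).

*Step 3: convergence of the gradients.* Fix $i$ and write $v_n=u^{n+\frac im}$. Let $\overline v_n$ and $\underline v_n$ be the extensions (2.2) of $v_n|_{\partial\Omega_i}$ to $\bar\Omega_i$. They converge uniformly to the corresponding extensions of $u|_{\partial\Omega_i}$. All these extensions have gradients of modulus one a.e. in $\Omega_i$, so the convergence is strong in $H^1(\Omega_i)$.

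Lattice operations are continuous in $H^1(\Omega_i)$, and all the gradients are bounded. Hence

$$\tilde v_n=\max(\underline v_n,\min(u,\overline v_n))\to u\quad\text{in } W^{1,s}(\Omega_i).$$

Extended by $v_n$, the function $\tilde v_n$ is admissible in the local problem solved by $v_n$. It follows that $\limsup\int_{\Omega_i}|\nabla v_n|^s\le\int_{\Omega_i}|\nabla u|^s$. Together with the weak convergence of the gradients, this gives $v_n\to u$ in $W^{1,s}(\Omega_i)$.

Finally, at each point an iterate agrees with the result of the most recent local solve whose subdomain contains that point. The gradients agree a.e. on the corresponding sets. The convergence in $W^{1,s}(\Omega)$ follows. □

**Remark 4.1.** The order $\delta^{-2}$ in (4.1) is the one obtained in [2] for the one-level finite element method with constraints on the values. The exponent $(q-1)/(p-q)$ in (4.4) is the one obtained there for the energy error. We do not claim that (4.4) and (4.5) are optimal.

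## 5 Necessity of the assumption on the load

When Assumption 3.1 fails, we construct a thin cylinder around a line of slope one. The energy favors lowering this line, but neither of two local solvers can do so.

**Theorem 5.1.** *Let $1<s<\infty$, and suppose that $f\in C(G)$ does not satisfy Assumption 3.1. Then there are a cylinder $\Omega$ with $\bar\Omega\subset G$, a decomposition into two cylinders with positive overlap, and a 1-Lipschitz function $g\in C^2(\bar\Omega)$, such that the set $K_+=\{v\in K:v\ge g\}$ is invariant under $S_1$ and $S_2$, and*

$$F(u)<\inf_{v\in K_+}F(v). \tag{5.1}$$

*In particular, Algorithm 2.1 does not converge to $u$ from any $u^0\in K_+$. Moreover, $u\ne\hat u$.*

*Proof.* *Step 1: choice of a segment.* Assumption 3.1 fails on some open ball $G'$ whose closure lies in $G$. Put

$$k_0=1+\frac{\sup_{G'}|f|}{d-1},\qquad\Gamma=8k_0+5 .$$

There are $x,y\in G'$ with $0<t=|x-y|\le1/\Gamma$ and

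$$f(x)>\frac{f(y)}{1-tf(y)/(d-1)} .$$

Otherwise we would have $f(x)-f(y)\le tf(y)^2/(d-1-tf(y))$ for all such pairs, which implies Assumption 3.1 on $G'$.

We choose coordinates $(x_1,x')$ in which these two points are $y=0$ and $x=te_1$. We take $k\ne0$ slightly larger than $f(0)/(d-1)$, so that $|k|\le k_0$ and the function

$$h_0(r)=\frac{(d-1)k}{1-kr}-f(re_1),\qquad0\le r\le t,$$

satisfies $h_0(0)>0>h_0(t)$. Let $a=\inf\{r:h_0(r)<0\}$. Then $0<a<t$, and $h_0\ge0$ on $[0,a]$. For every $\tau>0$ there are numbers

$$a<r_1<r_2<r_3<r_4<\min(a+\tau,t)\quad\text{with } h_0<0\text{ on }[r_1,r_4].$$

The construction uses small positive parameters $\kappa,\tau,b,\ell$, to be chosen in this order. The constants $c$ and $C$ below do not depend on them.

*Step 2: the data.* With $B'_\ell=\{x'\in\mathbf R^{d-1}:|x'|<\ell\}$, we put

$$\Omega=(0,r_4)\times B'_\ell,\qquad\Omega_1=(0,r_2)\times B'_\ell,\qquad\Omega_2=(r_1,r_4)\times B'_\ell,$$

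$$w_0(x)=\frac{1-|e_1-kx|}k,\qquad g=w_0-b\,(w_0-r_3)_+^3 .$$

The cone $w_0$ is smooth near the segment $[0,te_1]$, where

$$\nabla w_0=\frac{e_1-kx}{|e_1-kx|},\qquad-\Delta_sw_0=\frac{(d-1)k}{|e_1-kx|},\qquad w_0(re_1)=r .$$

Let $h=-\Delta_sg-f$. For small $b$, this function is continuous near the axis of $\Omega$. On the axis it equals $h_0$ for $r\le r_3$, it is negative for $r_1\le r\le r_4$, and $|h|\le1+\max|h_0|$.

For small $\ell$ we then have $\bar\Omega\subset G$, $\frac12\le|\nabla g|\le1$ on $\bar\Omega$, $g=w_0$ on $\bar\Omega_1$, and $h<0$ on $\bar\Omega_2$. As $\Omega$ is convex, $g$ is 1-Lipschitz.

The function $|\xi|^s$ is strictly convex, and its Hessian is positive definite away from the origin. Hence, for all $v\in K$,

$$c\int|\nabla(v-g)|^2\le F(v)-F(g)-\int h\,(v-g)\le C\int|\nabla(v-g)|^2. \tag{5.2}$$

*Step 3: invariance of $K_+$.* Let $v\in K_+$. From a point $x\in\Omega_1$ we follow the straight line of direction $\nabla w_0(x)$ up to its first point $x^*$ on $\partial\Omega_1$. Then

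$$g(x^*)=g(x)+|x^*-x|. \tag{5.3}$$

Therefore $S_1v(x)\ge v(x^*)-|x^*-x|\ge g(x)$.

Next, $\min(S_2v,g)-g$ is nonpositive and vanishes outside $\Omega_2$. Since $h<0$ in $\Omega_2$, (5.2) gives $F(\min(S_2v,g))\ge F(g)$. By (2.4), $F(\max(S_2v,g))\le F(S_2v)$. The function $\max(S_2v,g)$ equals $v$ outside $\Omega_2$, and so it coincides with $S_2v$. Thus $S_2v\ge g$.

*Step 4: the energy on $K_+$.* Let $v\in K_+$ and $h_-=\max(-h,0)$. By (5.2) and the Poincaré inequality on the cross-sections,

$$F(v)-F(g)\ge c\ell^{-2}\int(v-g)^2-\int h_-\,(v-g)\ge-C\ell^2\int h_-^2 .$$

Since $h_0\ge0$ on $[0,a]$ and $r_4-a<\tau$, we conclude that

$$\liminf_{\ell\to0}\ \ell^{-d-1}\Big(\inf_{K_+}F-F(g)\Big)\ge-C\tau. \tag{5.4}$$

*Step 5: a competitor below $g$.* For $0<\kappa\le1$, let

$$z=w_0+\kappa\big(|x'|^2-\Gamma\ell^2x_1\big).$$

For small $\ell$ we have $\partial_1w_0\ge\frac12$ and $|x'\cdot\nabla_{x'}w_0|\le2k_0\ell^2$ in $\Omega$. If also $\Gamma\ell\le1$, then

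$$|\nabla z|^2\le1+\kappa\ell^2\big(8k_0-\Gamma+4\kappa+\kappa\Gamma^2\ell^2\big)\le1 .$$

On the base $x_1=0$ we have $z\ge w_0\ge g$. The same holds on the lateral boundary, because $\Gamma x_1\le1$. On the base $x_1=r_4$ we have $z-g\ge b(w_0-r_3)_+^3-\ell^2>0$ for small $\ell$. Consequently $\min(g,z)=g-\zeta$ belongs to $K$, where $\zeta=(g-z)_+$.

We have $0\le\zeta\le\kappa\ell^2$. Where $\zeta>0$, the function $b(w_0-r_3)_+^3$ is at most $\kappa\ell^2$, and so its gradient is $O(\ell^{4/3})$. Hence $|\nabla\zeta|\le3\kappa\ell$ for small $\ell$. For $x_1\le a$ we have $\zeta=\kappa(\Gamma\ell^2x_1-|x'|^2)_+$. The upper bound in (5.2) now gives

$$\limsup_{\ell\to0}\ \ell^{-d-1}\big(F(g-\zeta)-F(g)\big)\le-c_1\kappa+C\kappa^2+C\tau, \tag{5.5}$$

where

$$c_1=\int_0^a\int_{|\xi|<1}h_0(r)\,(\Gamma r-|\xi|^2)_+\,d\xi\,dr>0 .$$

We choose $\kappa$ so that $-c_1\kappa+C\kappa^2<0$. Then we choose $\tau$ so that the right-hand side of (5.5) is smaller than that of (5.4). Finally we choose $b$ and $\ell$ small. This proves (5.1). Since $K_+$ is closed and $u\notin K_+$, iterates which start in $K_+$ cannot converge to $u$.

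*Step 6: $u\ne\hat u$.* By (5.1), $\max(g-u)>0$. By (5.3), $(g-u)(x^*)\ge(g-u)(x)$ for $x\in\Omega_1$. The maximum is therefore attained at some point $x_0\in\Omega\setminus\Omega_1\subset\Omega_2$. At this point $u<g\le\overline g$. If $u=\hat u$, then (3.2) and Lemma 2.1(i) would give $h(x_0)\ge0$, which is false. □

Theorems 3.1, 4.2 and 5.1 together answer the question posed in the introduction.

**Corollary 5.1.** *Let $d\ge2$, $1<s<\infty$, let $G\subset\mathbf R^d$ be open and connected, and let $f\in C(G)$. The following statements are equivalent.*

*(a) The function $f$ is locally Lipschitz, and $(d-1)|\nabla f|\le f^2$ a.e. in $G$.*

*(b) For every bounded domain $\Omega$ with $\bar\Omega\subset G$, every 1-Lipschitz $g$, every decomposition and every $u^0\in K$, Algorithm 2.1 converges to the solution of (2.1), uniformly and in $W^{1,s}(\Omega)$.*

*(c) For every such $\Omega$ and $g$, problems (2.1) and (3.1) have the same solution.*

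## 6 Example

The failure of the method does not require thin domains or special boundary data. Let $L>1/(d-1)$, and consider on $\mathbf R^d$ the positive radial load

$$f(r)=\frac1{1+L(r-2d)_+},\qquad r=|x| .$$

It satisfies $|\nabla f|\le Lf^2$. The function

$$\sigma(r)=r^{1-d}\int_0^rf(t)\,t^{d-1}dt$$

equals $r/d$ for $r\le2d$, and tends to $1/(L(d-1))<1$ as $r\to\infty$. We fix $R>2d$ with $\sigma(R)<1$, and take

$$\Omega=B(0,R),\qquad g=0,\qquad\Omega_1=\{r<2d\},\qquad\Omega_2=\{d<r<R\}.$$

For $\alpha\ge0$, put $\sigma_\alpha=\sigma+\alpha r^{1-d}$, and define a radial function $v_\alpha\in K$ by

$$v_\alpha(R)=0,\qquad-v_\alpha'(r)=\begin{cases}\sigma(r)^{\frac1{s-1}},&r<d,\\[2pt] \min(1,\sigma_\alpha(r))^{\frac1{s-1}},&r>d.\end{cases}$$

**Proposition 6.1.** *For every $1<s<\infty$, the solution of (2.1) with these data is $v_0$. For every $\alpha>0$ we have $S_1v_\alpha=S_2v_\alpha=v_\alpha\ne v_0$.*

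*Proof.* Let $P$ be a bounded vector field with $-\operatorname{div}P=f$ in an open set $O\subset\Omega$. On the functions of $K$ with prescribed values outside $O$, the functional $F$ differs by a constant from

$$\int_O\Big(\frac1s|\nabla v|^s-P\cdot\nabla v\Big).$$

Over $|\nabla v|\le1$, the integrand is minimized pointwise by $\nabla v=\min(1,|P|)^{1/(s-1)}P/|P|$.

Taking $P=-\sigma x/r$ in $\Omega$ shows that $u=v_0$. The same field in $\Omega_1$ shows that $S_1v_\alpha=v_\alpha$, because $\sigma_\alpha\ge\sigma\ge1$ for $d\le r\le2d$. Taking $P=-\sigma_\alpha x/r$ in $\Omega_2$ shows that $S_2v_\alpha=v_\alpha$. Finally, $v_\alpha'(R)\ne v_0'(R)$ for $\alpha>0$, since $\sigma(R)<1$. □

Thus the algorithm has a continuum of fixed points which are not solutions. As $L$ can be arbitrarily close to $1/(d-1)$, the factor $d-1$ in (1.1) cannot be lowered even for zero boundary values on a ball.

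**Remark 6.1.** By Theorem 2.1 in [2], this convex set and this decomposition cannot satisfy the splitting assumption of that paper. Nevertheless, by Theorem 4.2, the method converges on them for every constant load. So no condition on the convex set and the subspaces alone can decide whether the method converges for a given load.
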